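# Mixtures with a Common Rate Matrix: Critical Branch Lengths and Linear Tests without Linear Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study phylogenetic mixtures whose components share a binary topology and one irreducible reversible rate matrix. The number of components and the lengths of the terminal edges are unrestricted. We ask how long the internal edges must be for the topology to be identifiable, and we give an exact criterion for every such rate matrix.

For almost every symmetric rate matrix on at least four states, there is a positive and finite critical length. Above it a linear test identifies the topology, although no linear invariant distinguishes any two binary trees. A smaller positive lower bound on the internal edges leaves exponentially many candidate topologies in the worst case. With no lower bound, one distribution is a mixture on every topology.

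We also classify the four-state rate matrices which need no lower bound. They include an eight-dimensional family in the nine-dimensional general time-reversible model.

## 1 Introduction

Branch lengths vary from site to site, and this variation can hide the topology of an evolutionary tree. Štefankovič and Vigoda [16, 17] introduced *linear tests*, which recover the topology however the branch lengths are mixed. They showed that Lake's invariants [9] give tests for the Jukes–Cantor and Kimura 2-parameter models. They also showed that almost every Kimura 3-parameter (K3) rate matrix has no test, even when all edges use that one matrix.

It is tempting to conclude that rate matrices with less symmetry than K3 are at least as bad. We show that this conclusion is false once very short internal edges are excluded. For a fixed rate matrix, we ask which lower bound on the internal edges makes the topology identifiable. For a K3 matrix with distinct rates, no bound is enough. For almost every symmetric $4\times4$ rate matrix, a finite bound is enough, and we determine the best one.

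We first set up the model, then state the results and compare them with earlier work.

### 1.1 Background

Trees are unrooted and binary, with $n\ge4$ labeled leaves. There are $(2n-5)!!$ of them. An edge is *terminal* if it contains a leaf and *internal* otherwise. A *caterpillar* is a tree whose internal edges form a path. There are $n!/8$ caterpillars.

Throughout, $R$ is an irreducible rate matrix on a set $\Omega$ of $q\geq 2$ states, reversible with respect to its stationary distribution $\pi$. An edge of length $t$ has transition matrix $P_t=\exp(tR)$. For a tree $T$ with edge lengths $\mathbf t$, the stationary Markov process on $T$ gives a distribution $\mu_{T,\mathbf t}$ on the leaf labelings $\Omega^n$. This is the *common rate framework* of [16].

Write $\mathbf E f=\sum_x\pi(x)f(x)$ and $\langle f,g\rangle=\mathbf E(fg)$. Choose orthonormal eigenvectors $f_0=1,f_1,\dots,f_{q-1}$ with
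$$Rf_a=-\lambda_af_a,\qquad 0=\lambda_0<\lambda_1\le\dots\le\lambda_{q-1}.$$
For a tuple of indices $\alpha=(\alpha_1,\dots,\alpha_n)$, put
$$m_\alpha=\mathbf E(f_{\alpha_1}\cdots f_{\alpha_n}).$$

### 1.2 Mixture Models

Let $\ell\ge0$. An *$\ell$-mixture* on $T$ is a finite convex combination of distributions $\mu_{T,\mathbf t}$ whose internal lengths lie in $(\ell,\infty)$ and whose terminal lengths lie in $(0,\infty)$. The case $\ell=0$ is the setting of [16].

Two trees are *$\ell$-confusable* if some distribution is an $\ell$-mixture on both. We call $R$ *$\ell$-identifiable* if no two distinct trees are $\ell$-confusable. The *critical length* is
$$\ell^*(R)=\inf\{\ell\ge0: R\text{ is }\ell\text{-identifiable}\}\in[0,\infty].$$
Let $N_\ell(n)$ be the largest number of trees that are $\ell$-confusable with one $n$-leaf tree, counting that tree itself.

A *linear $\ell$-test* is a linear form which is positive on all $\ell$-mixtures on the quartet $12|34$ and negative on all $\ell$-mixtures on $13|24$. A *linear topology invariant* is a linear form which vanishes on all distributions from one binary tree, but not on all distributions from some other binary tree.

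### 1.3 Critical Length Results

**Theorem 1.** *Let $q\ge4$. For Lebesgue almost every symmetric rate matrix $R$, we have $0<\ell^*(R)<\infty$, and the following hold for all $n\ge4$.*

1. *One distribution is a $0$-mixture on all $(2n-5)!!$ trees.*
2. *If $0<\ell<\ell^*(R)$, then $2^{\lfloor n/2\rfloor-1}\le N_\ell(n)\le C^n$, where $C$ depends only on $R$ and $\ell$.*
3. *If $\ell\ge\ell^*(R)$, then there is a linear $\ell$-test and $N_\ell(n)=1$.*

*Moreover, $R$ has no linear topology invariant on any number of leaves.*

The symmetry assumption cannot simply be removed (Remark 14). For a general stationary distribution, Lemma 12 decides whether $\ell^*$ is finite for almost every $R$.

Constant, exponential and factorial growth are the only possibilities for any rate matrix, once $\ell>0$.

**Theorem 2.** *For every $R$ and $\ell\ge0$, either $N_\ell(n)=1$ for all $n$, or $N_\ell(n)\ge2^{\lfloor n/2\rfloor-1}$ for all $n$. Furthermore, every $R$ satisfies exactly one of the following.*

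1. *For every $\ell>0$ there is $C$ such that $N_\ell(n)\le C^n$ for all $n$.*
2. *For every $\ell$ and $n$, any two $n$-leaf caterpillars are $\ell$-confusable. In this case $\ell^*(R)=\infty$ and $N_\ell(n)\ge n!/8$.*

### 1.4 Sign Theorem: Non-identifiability or Separating Eigenvectors

For $\alpha=(a,b,c,d)$, define
$$A_\alpha(s)=\langle f_af_b,P_s(f_cf_d)\rangle=\sum_{k=0}^{q-1}m_{abk}\,m_{cdk}\,e^{-\lambda_ks},\qquad B_\alpha=A_{(a,c,b,d)}.\tag{1}$$
We say that $\alpha$ *separates at $\ell$* if $A_\alpha$ and $B_\alpha$ are not both identically zero and, for some $\varepsilon\in\{1,-1\}$,
$$\varepsilon A_\alpha\ge0\ge\varepsilon B_\alpha\quad\text{on }(\ell,\infty).$$

Call $R$ *regular* if its eigenvalues are distinct and each $A_\alpha$ either vanishes identically or has only simple zeros in $(0,\infty)$. For $q\ge4$ and each fixed $\pi$, almost every $R$ is regular (Lemma 10).

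**Theorem 3.** *Let $\ell\ge0$.*

1. *If $R$ has a repeated eigenvalue, then it has a linear $0$-test.*
2. *If $R$ has distinct eigenvalues, then it fails to be $\ell$-identifiable if and only if there are non-empty finite sets $S,S'\subset(\ell,\infty)$ such that, for every $\alpha$, the equation*
$$\sum_{s\in S}r_sA_\alpha(s)=\sum_{s\in S'}r'_sB_\alpha(s)$$
*has a solution with all $r_s,r'_s>0$. The solution may depend on $\alpha$.*
3. *If $R$ is regular, then the following are equivalent: $R$ is $\ell$-identifiable; there is a linear $\ell$-test; some $\alpha$ separates at $\ell$.*

The condition in Part 2 depends only on the signs of the finitely many functions (1).

Part 3 gives a formula for the critical length. Each function in (1) is eventually positive, eventually negative, or identically zero. Put $\rho_\alpha=\infty$ if $A_\alpha$ and $B_\alpha$ are of the same kind. Otherwise let $\rho_\alpha$ be the last positive point at which either changes sign, or $0$ if there is none. Then $\alpha$ separates at $\ell$ exactly when $\ell\ge\rho_\alpha$. Hence, for regular $R$,
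$$\ell^*(R)=\min_\alpha\rho_\alpha.\tag{2}$$

Here is a summary of the consequences for particular models.

**Theorem 4.**

1. *Let $R$ be the symmetric two-state (CFN) matrix, or a K3 matrix with three distinct positive rates. Prescribe arbitrary positive internal lengths on every $n$-leaf tree. Then all these trees have a common mixture in which only the terminal lengths vary. A K3 matrix with two equal rates has a linear $0$-test.*
2. *For $q=4$, the matrix $R$ is $0$-identifiable if and only if it has a linear $0$-test. This happens exactly when $R$ has a repeated eigenvalue, is a Tamura–Nei matrix up to relabeling, or satisfies condition $(\star)$ of Section 7.1.*
3. *An eight-dimensional family of reversible $4\times4$ rate matrices has linear $0$-tests and no linear topology invariants.*

Steel, Székely and Hendy [15] proved that all topologies can produce the same mixture in the CFN model. Their components are scalings of one another, while in Theorem 4 the internal edges are prescribed and do not vary. Matsen and Steel [12] and Matsen, Mossel and Steel [11] studied the geometry of CFN mixtures in detail.

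The closest earlier work is [16]. Its result for a fixed K3 matrix concerns quartets and excludes an unspecified null set of rates. Theorem 4 identifies the exceptional rates, and covers all trees and all internal lengths. That paper also gives a CFN test when *all* edges lie in a narrow interval. It notes that its examples of tests without invariants rely on such restrictions, in contrast with models closed under multiplication. Section 7.2 gives an example which is closed under multiplication.

Lake's invariants were extended by Cavender [7], by Casanellas and Steel [6] to equal input models, and by Casanellas, Homs Pons and Torres [5] to the Tamura–Nei model. Our eigenvector coordinates, and the diagonal action of terminal edges on them, appear in [5]. They generalize the Fourier coordinates of Evans and Speed [8]. The new step is that *mixing* the terminal edges can erase everything about these coordinates except their signs.

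The identifiability theorems of Allman and Rhodes [1], Rhodes and Sullivant [14], and Mossel and Roch [13] bound the number of components and take the components to be generic or random. We require a common rate matrix, but our tests hold for every choice of components.

### 1.5 Outline of Paper

Section 2 introduces the coordinates. Section 3 proves Theorem 3, and Section 4 proves Theorem 2. Theorem 1 is proved in Section 5. Sections 6 and 7 prove Theorem 4, and Section 7 ends with a closed formula for $\ell^*$ in the strand-symmetric model.

## 2 Preliminaries

The marginal of an $\ell$-mixture on a subset of the leaves is an $\ell$-mixture on the induced tree, since lengths add along paths. Distinct trees induce distinct quartets on some four leaves [4]. This gives the usual reduction.

**Observation 5.** *$R$ is $\ell$-identifiable if and only if $12|34$ and $13|24$ are not $\ell$-confusable. In particular, a linear $\ell$-test implies $\ell$-identifiability.*

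For a signed measure $\mu$ on $\Omega^n$ and $\alpha\in\{0,\dots,q-1\}^n$, let
$$\widehat\mu(\alpha)=\sum_y\mu(y)\prod_if_{\alpha_i}(y_i).$$
This is an invertible linear change of coordinates. An entry $\alpha_i=0$ sums out leaf $i$. Substituting $P_t(x,y)=\pi(y)\sum_ke^{-\lambda_kt}f_k(x)f_k(y)$ on every edge gives
$$\widehat\mu_{T,\mathbf t}(\alpha)=\sum_\kappa\ \prod_{e}\exp(-\lambda_{\kappa(e)}t_e)\prod_{v\text{ internal}}m_{\kappa(v)}.\tag{3}$$
Here $\kappa$ runs over the labelings of the edges by indices which give the $i$-th terminal edge the label $\alpha_i$, and $\kappa(v)$ is the triple of labels at $v$.

Any three leaves induce a star, so (3) implies the following.

**Observation 6.** *If $\alpha$ has at most three non-zero entries, then $\widehat\mu_{T,\mathbf t}(\alpha)$ is a positive multiple of $m_\alpha$, for every tree and all non-negative lengths.*

For a distribution $\nu$ on $\Omega^n$ and $t\in(0,\infty)^n$, let $\nu^t$ be obtained by running the chain independently on each coordinate $i$ for time $t_i$. Then
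$$\widehat{\nu^t}(\alpha)=w_t(\alpha)\,\widehat\nu(\alpha),\qquad w_t(\alpha)=\exp\Big(-\sum_i\lambda_{\alpha_i}t_i\Big).\tag{4}$$
For a quartet with terminal lengths $t$ and internal length $s$,
$$\widehat\mu(\alpha)=w_t(\alpha)A_\alpha(s)\ \text{ on }12|34,\qquad \widehat\mu(\alpha)=w_t(\alpha)B_\alpha(s)\ \text{ on }13|24.\tag{5}$$
By Observation 6, a tuple with a zero entry never separates.

## 3 Sign Theorem

All of our non-identifiable mixtures come from the next lemma.

**Lemma 7.** *Suppose $R$ has distinct eigenvalues. Let $F_1,\dots,F_k$ be non-empty finite sets of distributions on $\Omega^n$. Suppose that for every $\alpha$ there are numbers $r_{j,\nu}(\alpha)>0$ such that*
$$z(\alpha)=\sum_{\nu\in F_j}r_{j,\nu}(\alpha)\,\widehat\nu(\alpha)$$
*does not depend on $j$. Then there is a distribution which, for every $j$, is a finite convex combination of distributions $\nu^t$ with $\nu\in F_j$ and $t\in(0,\infty)^n$.*

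*Proof.* We multiply vectors in $\mathbb R^{q^n}$ coordinate by coordinate. Let $W$ be the set of non-empty finite combinations of the vectors $w_t$ with positive coefficients. Since $w_tw_{t'}=w_{t+t'}$, the set $W$ is closed under multiplication.

The $q^n$ functions $t\mapsto w_t(\alpha)$ are exponentials with distinct exponent vectors, so they are linearly independent on $(0,\infty)^n$. Thus the vectors $w_t$ span $\mathbb R^{q^n}$, and $W$ has an interior point $u$.

Let $r$ be any vector with positive coordinates. As the integer $M$ tends to infinity, $ur^{1/M}$ tends to $u$. So for all large $M$ we have $ur^{1/M}\in W$, and hence
$$u^Mr=(ur^{1/M})^M\in W.$$

Choose one $M$ which works for all the vectors $r_{j,\nu}$. For every $j$,
$$u^Mz=\sum_{\nu\in F_j}(u^Mr_{j,\nu})\,\widehat\nu .$$
By (4), the measure with coordinates $u^Mz$ is a positive combination of distributions $\nu^t$ with $\nu\in F_j$. This measure does not depend on $j$. Dividing it by its total mass proves the lemma. ∎

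In particular, distributions whose coordinates have the same signs in $\{-,0,+\}$ can be made equal by mixing terminal edges. The construction may use long terminal edges.

**Lemma 8.** *Suppose $R$ has distinct eigenvalues.*

1. *If no $\alpha$ separates at $\ell$, then $R$ is not $\ell$-identifiable.*
2. *Suppose $\alpha=(a,b,c,d)$ separates at $\ell$ with sign $\varepsilon$, and $A_\alpha,B_\alpha$ have no common zero in $(\ell,\infty)$. Then the following is a linear $\ell$-test:*
$$\mu\mapsto\varepsilon\big(\widehat\mu(a,b,c,d)-\widehat\mu(a,c,b,d)\big).\tag{6}$$

*Proof.* Choose a non-empty finite $S\subset(\ell,\infty)$ on which each function in (1) takes every non-zero sign that it takes on $(\ell,\infty)$. Consider the set of sums $\sum_{s\in S}r_sA_\alpha(s)$ with all $r_s>0$. It is $\{0\}$ if $A_\alpha$ vanishes identically, and $\mathbb R$ if $A_\alpha$ takes both signs on $(\ell,\infty)$. Otherwise it is $(0,\infty)$ or $(-\infty,0)$, according to the sign of $A_\alpha$. The same holds for $B_\alpha$.

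The two sets are disjoint exactly when $\alpha$ separates at $\ell$. If this never happens, apply Lemma 7 to the distributions on the two quartets with terminal lengths zero and internal length in $S$. This proves Part 1.

By (5), on $12|34$ the form (6) equals $\varepsilon(wA_\alpha(s)-w'B_\alpha(s))$ with $w,w'>0$. This is positive for $s>\ell$. On $13|24$ it equals $\varepsilon(wB_\alpha(s)-w'A_\alpha(s))$, which is negative. Both inequalities pass to mixtures. ∎

*Proof of Theorem 3.* For Part 1, let $f,g$ be orthonormal eigenvectors with the same eigenvalue $-\lambda$. Put
$$\Delta(x,y)=f(x)g(y)-g(x)f(y),\qquad \Phi(\mu)=\sum_y\mu(y)\Delta(y_1,y_3)\Delta(y_2,y_4).$$
Condition on the states $x,x'$ of the two internal vertices. On $12|34$ we obtain
$$\Phi(\mu)=e^{-\lambda(t_1+t_2+t_3+t_4)}\sum_{x,x'}\pi(x)P_s(x,x')\Delta(x,x')^2.$$
This is positive, since $P_s$ has positive entries and $\Delta\neq0$. On $13|24$, the conditional expectation is a multiple of $\Delta(x,x)\Delta(x',x')=0$. Subtracting from $\Phi$ its image under the exchange of leaves 2 and 3 gives a linear $0$-test.

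For Part 2, suppose the two quartets have a common $\ell$-mixture. Let $S$ and $S'$ be the sets of internal lengths which occur with positive weight. Grouping the components by internal length in (5) gives the required solutions. The converse follows from Lemma 7, applied to the quartets with terminal lengths zero and internal lengths in $S$ and $S'$ respectively.

For Part 3, let $R$ be regular and let $\alpha$ separate at $\ell$. One of $A_\alpha,B_\alpha$ is not identically zero. It does not change sign on $(\ell,\infty)$ and has no multiple zero there, so it has no zero there. The equivalences now follow from Lemma 8 and Observation 5. ∎

## 4 Counting Confusable Trees

Here we prove Theorem 2. The upper bound uses the theorem of Marcus and Tardos [10]: for every permutation $\tau$, there is a constant $c$ such that at most $c^n$ permutations of length $n$ have no subsequence in the same relative order as $\tau$.

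### 4.1 Finding a long caterpillar

A *clade* of a rooted tree is the set of leaves below a vertex.

**Lemma 9.** *Cut the left-to-right sequence of leaves of a rooted plane binary tree into $4^{M+1}$ non-empty intervals. Then there are clades $D_1\subset\dots\subset D_{M+1}$ and intervals $I_1,\dots,I_M$ of this partition with $I_j\subseteq D_{j+1}\setminus D_j$.*

*Proof.* Let $\omega(v)$ be one more than the number of intervals contained in the clade of $v$. If $v$ has children $v',v''$, then at most one interval meets both of their clades. Hence $\omega(v)\le\omega(v')+\omega(v'')$. Leaves have $\omega\le2$.

Walk down from the root, always to a child with the larger value of $\omega$. For $1\le j\le M+1$, let $v_j$ be the last vertex on the walk with $\omega(v_j)\ge4^j$, and let $D_j$ be its clade. The vertex $v_j$ is not a leaf, so $\omega(v_j)<2\cdot4^j$.

Consequently, more than two intervals are contained in $D_{j+1}$ but not in $D_j$. Since $D_j$ consists of consecutive leaves, at most two of these meet $D_j$. Take one of the others as $I_j$. ∎

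### 4.2 Proof of Theorem 2

*The upper bound.* Suppose alternative 2 fails. Then for some $L$ and $n_0$, two caterpillars $U,U'$ on $n_0$ leaves are not $L$-confusable. Name the leaves so that they occur along $U$ in the order $1,\dots,n_0$, and let leaf $r$ have position $\sigma(r)$ along $U'$. Given $\ell>0$, choose a positive integer $h$ with $h\ell\ge L$. Put $M=n_0h$ and $k=4^{M+1}$.

Root each $n$-leaf tree by subdividing an edge, and fix a plane embedding of it. The two leaf orders of trees $T,T'$ then define a permutation. Let $\tau$ be the permutation of length $k^2$ which compares the row-by-row and column-by-column orders of a $k\times k$ array. We claim that if the permutation of $T,T'$ contains $\tau$, then $T,T'$ are not $\ell$-confusable.

Indeed, an occurrence of $\tau$ lets us cut each of the two leaf orders into $k$ intervals so that every interval of $T$ meets every interval of $T'$. Apply Lemma 9 to both trees, obtaining intervals $I_j$ in $T$ and $I'_j$ in $T'$. Choose leaves
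$$y_r\in I_{rh}\cap I'_{\sigma(r)h},\qquad r=1,\dots,n_0.$$

For $2\le r\le n_0-2$, each of the $h$ clades $D_j$ with $rh<j\le(r+1)h$ contains $y_1,\dots,y_r$ and none of the other chosen leaves. Hence $T$ induces $U$ on the chosen leaves, and each internal edge of $U$ comes from at least $h$ internal edges of $T$. The same holds for $T'$ and $U'$. A common $\ell$-mixture on $T,T'$ would therefore restrict to a common $L$-mixture on $U,U'$. This proves the claim.

For fixed $T$, the tree $T'$ is determined by its permutation and its plane shape. There are fewer than $4^n$ shapes. By the Marcus–Tardos theorem, $N_\ell(n)\le(4c)^n$, which is alternative 1. The two alternatives exclude each other, since $n!/8$ grows faster than any exponential.

*The lower bound.* We glue quartets, in the spirit of the fusion trees of [2]. If $R$ is not $\ell$-identifiable, let $\mu$ be an $\ell$-mixture on both $12|34$ and $13|24$. Take $k=\lfloor n/2\rfloor-1$ quartets and give each of them either topology. Join leaf 4 of each to leaf 1 of the next by an edge of length $\ell+1$, and suppress vertices of degree two. This gives a tree with $2k+2$ leaves.

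The $2^k$ resulting trees are distinct. The choice made for a quartet is visible in the tree induced by its leaves 2 and 3 and the two end leaves.

Choose the mixture components of the quartets independently. In every component, leaf 1 has distribution $\pi$. So the averaged conditional law of leaves 2, 3, 4 given leaf 1 is $\mu(y)/\pi(y_1)$ for either topology. By the Markov property, all $2^k$ trees produce the same $\ell$-mixture. If $n$ is odd, lengthen the last terminal edge by $\ell+1$ and attach two leaves to its end by edges of length 1. ∎

## 5 Critical Length Results

### 5.1 Technical Tools

**Lemma 10.** *Fix $q\ge4$ and $\pi$. Almost every rate matrix reversible with respect to $\pi$ is regular, and has $m_\alpha\ne0$ for all $\alpha\in\{1,\dots,q-1\}^n$ with $3\le n\le q$. If $\pi$ is uniform, the latter holds for all $n\ge3$.*

*Proof.* These rate matrices form a full-dimensional cone in the space of self-adjoint operators on $V=\{f:\mathbf Ef=0\}$. Lebesgue measure on that space is absolutely continuous with respect to the measure obtained by choosing an orthonormal basis of $V$ from Haar measure and the eigenvalues from Lebesgue measure. We work with this product measure. The eigenvalues are almost everywhere distinct.

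*Regularity.* Fix the basis and $\alpha$, and write $\lambda=(\lambda_1,\dots,\lambda_{q-1})$. Then $A_\alpha(s)=F(s\lambda)$, where $F(x)=c_0+\sum_{k\ge1}c_ke^{-x_k}$. If $F$ is constant, there is nothing to prove.

Otherwise the gradient of $F$ never vanishes, so its zero set $Z$ in the positive orthant is a smooth hypersurface. A multiple positive zero of $A_\alpha$ means that the ray through $\lambda$ is tangent to $Z$. The direction of $\lambda$ is then a critical value of the radial projection from $Z$ to the unit sphere. By Sard's theorem, these directions form a null set.

*Moments.* The moment $m_\alpha$ is a polynomial function of the basis. Negating one basis vector exchanges the two components of the orthogonal group and changes $m_\alpha$ at most by a sign. There are countably many $\alpha$. It therefore suffices to find, for each $\alpha$, one basis with $m_\alpha\ne0$.

Suppose there is $z\in\mathbb C^\Omega$ with
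$$\mathbf Ez=\mathbf Ez^2=0,\qquad\mathbf Ez^n\ne0.\tag{7}$$
The real and imaginary parts of $z$ are orthogonal vectors in $V$ of equal non-zero norm. Choose a basis with no vector orthogonal to their plane, and rotate this plane by an angle $\theta$. The basis becomes
$$f_a(\theta)=g_a+c_ae^{i\theta}z+\bar c_ae^{-i\theta}\bar z,\qquad c_a\ne0,$$
with $g_a$ orthogonal to the plane. In the trigonometric polynomial $m_\alpha(\theta)$, the coefficient of $e^{in\theta}$ is $\mathbf Ez^n\prod_jc_{\alpha_j}\ne0$. So it is enough to solve (7).

Let $3\le n\le q$, and take $z$ supported on $n$ states. The $n-1$ homogeneous equations $\mathbf Ez^j=0$, for $1\le j<n$, have a non-zero complex solution. If also $\mathbf Ez^n=0$, the Vandermonde determinant would force each non-zero value of $z$ to have $\pi$-mass zero. Hence (7) holds.

Now let $\pi$ be uniform. Let $z$ consist of the four roots of $X^4-X-1$, followed by zeros. Its power sums satisfy $p_n=p_{n-3}+p_{n-4}$ for $n\geq5$, and
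$$(p_1,\dots,p_9)=(0,0,3,4,0,3,7,4,3).$$
Thus (7) holds for all $n\ge6$.

Only the uniform case $q=4$, $n=5$ remains. For uniform $\pi$ and any $q$, we have $\sum_{a\ge1}f_a(x)^2=q-1$ for all $x$, and hence
$$\sum_{a\ge1}m_{aac}=0\qquad(c\ge1).\tag{8}$$
For four numbers with sum zero, Newton's identities give $p_5=\frac56p_2p_3$. Polarize this identity. For the patterns $aaaaa$, $aaaab$, $aaabc$, $aabbc$ and $aaabb$, it shows that $m_\alpha$ is a positive multiple of, respectively,
$$m_{aaa},\qquad m_{aab},\qquad m_{abc},\qquad m_{aac}+m_{bbc}=-m_{ccc},\qquad 3m_{abb}+m_{aaa}.$$
The first four are not identically zero, by the case $n=3$. The last equals $3$ when $f_a=(1,1,-1,-1)$ and $f_b=(\sqrt2,-\sqrt2,0,0)$. ∎

**Lemma 11.** *If $R$ has distinct eigenvalues and $m_{abc}\ne0$ for all $a,b,c\ge1$, then $R$ has no linear topology invariant.*

*Proof.* The functions $t\mapsto w_t(\alpha)$ are linearly independent. So a form $\sum_\alpha c_\alpha\widehat\mu(\alpha)$ vanishes on $T$ if and only if each coordinate with $c_\alpha\ne0$ vanishes identically on $T$. We show that the set of identically vanishing coordinates does not depend on $T$.

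For $\alpha$ with at most three non-zero entries, this follows from Observation 6. Otherwise, pass to the tree induced by the non-zero entries. In (3), the labeling which gives every internal edge the label 1 has a non-zero coefficient. Different labelings give linearly independent exponentials, so this coordinate does not vanish identically on any tree. ∎

### 5.2 A simple condition for a finite critical length

The next lemma involves signs of triple products. Bases in which all triple products are non-negative were studied, for a different purpose, by Bakry and Echerbault [3].

**Lemma 12.** *Let $q\ge4$. Suppose $R$ has distinct eigenvalues and $\delta=\min_{a,b\ge1}|m_{1ab}|>0$. Let $\sigma$ be the matrix with entries $\sigma_{ab}=\operatorname{sgn}m_{1ab}$, for $a,b\ge1$.*

*If $\sigma$ has rank one, then $\ell^*(R)=\infty$. Otherwise there is a linear $L$-test, where*
$$L=\frac1{\lambda_2-\lambda_1}\ln\frac1{\delta^2\min_x\pi(x)}.$$
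*If $\pi$ is uniform, the second case always holds.*

*Proof.* Let $\alpha=(a,b,c,d)$ have no zero entry. By (1), the eventual sign of $A_\alpha$ is positive if $a=b$ and $c=d$, and is $\sigma_{ab}\sigma_{cd}$ otherwise.

If $\sigma$ has rank one, then $\sigma_{ab}=\eta\,\epsilon_a\epsilon_b$ for some signs $\eta,\epsilon_a$. Both $A_\alpha$ and $B_\alpha$ then have eventual sign $\epsilon_a\epsilon_b\epsilon_c\epsilon_d$. No tuple separates at any $\ell$, and Lemma 8 gives $\ell^*(R)=\infty$.

Next, suppose that $\sigma_{aa}\sigma_{bc}=\sigma_{ab}\sigma_{ac}$ for all distinct $a,b,c\geq1$. Then $\sigma_{aa}=\sigma_{ab}\sigma_{ac}\sigma_{bc}$. The right side is symmetric in $a,b,c$, so all diagonal entries agree. It follows that $\sigma_{bc}=\sigma_{11}\sigma_{1b}\sigma_{1c}$ for all $b,c$, so $\sigma$ has rank one.

Thus, if $\sigma$ has larger rank, there are distinct $a,b,c\geq1$ with $\sigma_{aa}\sigma_{bc}=-\sigma_{ab}\sigma_{ac}$. Take $\alpha=(a,a,b,c)$. In $A_\alpha$ and $B_\alpha$, the terms with $k=0$ vanish. The terms with $k=1$ have opposite signs and absolute value at least $\delta^2e^{-\lambda_1s}$.

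For all $i,j$ we have $\|f_if_j\|^2\le\|f_i\|_\infty^2\le1/\min_x\pi(x)$. By Cauchy–Schwarz, the remaining terms in either function sum to at most $e^{-\lambda_2s}/\min_x\pi(x)$ in absolute value. So $A_\alpha$ and $B_\alpha$ have strictly opposite signs for $s>L$, and Lemma 8 gives the test.

Finally, for uniform $\pi$, equation (8) with $c=1$ shows that the diagonal of $\sigma$ contains both signs. Hence $\sigma$ does not have rank one. ∎

### 5.3 Proof of Theorem 1

A symmetric rate matrix has uniform $\pi$. Take $R$ satisfying Lemma 10. Then $\ell^*(R)<\infty$ by Lemma 12, and there is no linear topology invariant by Lemma 11.

Fix $n$. Let $\nu_T$ be the distribution on $T$ with terminal lengths zero and all internal lengths equal to $s$. As $s\to0$, we have $\widehat\nu_T(\alpha)\to m_\alpha$. If $\alpha$ has at least three non-zero entries, then $m_\alpha\ne0$. Together with Observation 6, this shows that for small $s>0$,
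$$\operatorname{sgn}\widehat\nu_T(\alpha)=\operatorname{sgn}m_\alpha\qquad\text{for all }T\text{ and }\alpha.$$
Lemma 7, applied to the sets $\{\nu_T\}$, proves Part 1. The mixtures it produces have all internal lengths equal to $s$, so $\ell^*(R)\ge s>0$.

Part 2 follows from Theorem 2, because $\ell^*(R)<\infty$ rules out its second alternative. Part 3 follows from Theorem 3, because a tuple attaining the minimum in (2) separates at every $\ell\ge\ell^*(R)$. ∎

**Remark 13.** The test of Lemma 12 can be found without knowing $R$. Any two-leaf marginal of a mixture has the form $\pi(x)\sum_ip_iP_{d_i}(x,y)$, with weights $p_i$ and path lengths $d_i>0$. The matrix $\sum_ip_iP_{d_i}$ has eigenvectors $f_a$, and its eigenvalues strictly decrease with $a$. So the mixture determines the ordered eigenvectors up to sign, and the test uses nothing else.

**Remark 14.** For each $q\ge4$, there is a non-empty open set of reversible rate matrices with $\ell^*=\infty$. Take a symmetric matrix $G$, indexed by $0,\dots,q-1$, with row $0$ equal to $(0,1,0,\dots,0)$ and with $G_{ab}>0$ for $a,b\ge1$. Choose it close to the adjacency matrix of a path. It then has an orthogonal diagonalization $G=O\operatorname{diag}(d)O^{\mathsf T}$ with every $O_{0x}>0$.

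Put $\pi(x)=O_{0x}^2$ and $f_a(x)=O_{ax}/O_{0x}$. These functions are orthonormal and $f_1=d$, so $m_{1ab}=G_{ab}>0$. Choosing $\lambda_1<\dots<\lambda_{q-1}$ close to 1 gives a matrix with positive rates. The rank-one case of Lemma 12 applies to it and to all nearby reversible matrices.

## 6 Non-identifiability in CFN and K3

We prove Part 1 of Theorem 4. A K3 matrix has state space $\mathbb Z_2^2$, and the rate from $x$ to $y$ depends only on $x+y$. Its eigenvectors are the four characters of this group. The numbers $\lambda_1,\lambda_2,\lambda_3$ are twice the pairwise sums of the three rates. Hence the eigenvalues are distinct exactly when the rates are distinct. If two rates agree, Theorem 3 gives a linear $0$-test.

For CFN, and for K3 with distinct rates, the eigenvalues are distinct and the $f_a$ form a group under multiplication. Thus $m_{abc}=1$ if $f_af_bf_c=1$, and $m_{abc}=0$ otherwise. In (3), exactly one labeling contributes if $\prod_if_{\alpha_i}=1$, and none contributes otherwise. The sign of each coordinate is therefore independent of the tree and its lengths.

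Give every tree its prescribed internal lengths and terminal lengths zero. Lemma 7 now produces the common mixture. ∎

## 7 Linear Tests for Four States

### 7.1 The classification

Let $q=4$. Call $R$ a *Tamura–Nei matrix* if the states split into two pairs such that $R(x,y)/\pi(y)$ is constant over $x,y$ in different pairs.

This holds exactly when $R$ has two eigenvectors with disjoint supports. Indeed, for a Tamura–Nei matrix, the mean-zero functions supported on either pair are eigenvectors. Conversely, eigenvectors with disjoint supports have mean zero, so their supports are complementary pairs. The remaining non-constant vector in an orthonormal eigenbasis is then constant on each pair. The identity $R(x,y)=-\pi(y)\sum_k\lambda_kf_k(x)f_k(y)$ shows that $R$ is Tamura–Nei.

For distinct eigenvalues, let
$$K=\Big\{p\in\mathbb R^3:\ \sum_kp_k=0,\ \ p_1\ge0,\ \ \sum_k\lambda_kp_k\le0\Big\}.$$
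The third case of Theorem 4, Part 2, is the following condition.

> $(\star)$ The eigenvalues are distinct. For some ordering $a,b,c$ of $1,2,3$, we have $m_{aabc}=0$, and the vectors $(m_{aak}m_{bck})_{k=1}^3$ and $(-m_{abk}m_{ack})_{k=1}^3$ are not both zero and lie either both in $K$ or both in $-K$.

**Lemma 15.** *Let $q=4$ and suppose $R$ has distinct eigenvalues. If $R$ is Tamura–Nei, it has a linear $0$-test. Otherwise, if some tuple separates at $\ell$, then so does a tuple $(a,a,b,c)$ with $\{a,b,c\}=\{1,2,3\}$.*

*Proof.* If $\alpha_1=\alpha_4$ or $\alpha_2=\alpha_3$, then $A_\alpha=B_\alpha$. So for a separating tuple, $\{\alpha_1,\alpha_4\}$ and $\{\alpha_2,\alpha_3\}$ are two-element subsets of $\{1,2,3\}$.

If both subsets equal $\{a,b\}$, then $A_\alpha$ and $B_\alpha$ are, in some order,
$$\langle f_a^2,P_sf_b^2\rangle\quad\text{and}\quad\langle f_af_b,P_s(f_af_b)\rangle .$$
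The first is positive for $s>0$. The second is positive unless $f_af_b=0$, in which case it vanishes. Hence some tuple of this kind separates exactly when $R$ is Tamura–Nei, and Lemma 8 then gives a linear $0$-test.

If the two subsets share exactly one element $a$, then $A_\alpha$ and $B_\alpha$ are $A_{(a,a,b,c)}$ and $B_{(a,a,b,c)}$ in some order. ∎

*Proof of Theorem 4, Part 2.* By Theorem 3 and Lemma 15, we may assume that $R$ has distinct eigenvalues and is not Tamura–Nei.

For $p\in\mathbb R^3$ with sum zero, put $F_p(s)=\sum_kp_ke^{-\lambda_ks}$. If $F_p\ge0$ on $(0,\infty)$, then its behavior at infinity and its derivative at zero show that $p\in K$. Conversely, $K$ is generated by
$$(0,1,-1)\quad\text{and}\quad(\lambda_3-\lambda_2,\ \lambda_1-\lambda_3,\ \lambda_2-\lambda_1).$$
Both give positive functions on $(0,\infty)$, because $\lambda\mapsto e^{-\lambda s}$ is strictly decreasing and strictly convex. Thus $F_p>0$ on $(0,\infty)$ for every non-zero $p\in K$.

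If $R$ is $0$-identifiable, some $\alpha=(a,a,b,c)$ separates at $0$, by Lemmas 8 and 15. Since $A_\alpha(0)=B_\alpha(0)=m_{aabc}$, this moment is zero. The two vectors in $(\star)$ are the coefficient vectors of $A_\alpha$ and $-B_\alpha$, so $(\star)$ holds.

If $(\star)$ holds, then $(a,a,b,c)$ separates at $0$, and one of its two functions has no positive zero. Lemma 8 gives a linear $0$-test, which implies $0$-identifiability. ∎

### 7.2 A linear test without linear invariants

We prove Part 3 of Theorem 4. Consider
$$R_0=\frac1{98}\begin{pmatrix}-152&67&22&63\\67&-202&107&28\\22&107&-136&7\\63&28&7&-98\end{pmatrix}.$$
It has $(\lambda_1,\lambda_2,\lambda_3)=(1,2,3)$, with eigenvectors
$$u_1=(-2,3,6,-7),\qquad u_2=(11,1,-5,-7),\qquad u_3=(-3,8,-5,0).$$
Their squared Euclidean lengths are $98$, $196$ and $98$. The sums $\sum_xu_a(x)u_b(x)u_c(x)$ are as follows.

| $abc$ | 111 | 112 | 113 | 122 | 123 | 133 | 222 | 223 | 233 | 333 |
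|---|---|---|---|---|---|---|---|---|---|---|
| sum | −108 | −470 | −120 | −432 | 240 | 324 | 864 | −480 | 38 | 360 |

None is zero, so $R_0$ has no linear topology invariant by Lemma 11.

Take $\alpha=(2,2,1,3)$ and write $x_k=e^{-\lambda_ks}$. By (1) and the table, up to positive constant factors,
$$A_\alpha=x_1+2x_2-3x_3,\qquad B_\alpha=-470x_1+432x_2+38x_3.\tag{9}$$
For $s>0$ we have $x_1>x_2>x_3$, so $A_\alpha>0>B_\alpha$. Hence the single statistic
$$\sum_y\mu(y)\,u_2(y_1)u_2(y_2)u_1(y_3)u_3(y_4)$$
is a linear $0$-test.

The reversible rate matrices near $R_0$ form a nine-dimensional manifold, on which the eigenvalues and eigenvectors vary smoothly. The function $m_{2213}$ vanishes at $R_0$. Rotating $f_1$ and $f_3$ in their plane changes it with derivative a non-zero multiple of
$$\sum_xu_2(x)^2\big(u_1(x)^2-u_3(x)^2\big)=2016.$$
So its zero set near $R_0$ is an eight-dimensional manifold.

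By (9), the inequalities in $(\star)$ are strict at $R_0$. They persist on this manifold near $R_0$, and so does the non-vanishing of the third moments. Every matrix in this part of the manifold has a linear $0$-test and no linear topology invariant. ∎

**Remark 16.** The example also works in the unrestricted framework of [16]. Allow on each edge any positive matrix with eigenvectors $1,u_1,u_2,u_3$ and respective eigenvalues $1>x_1>x_2>x_3>0$. This model is closed under multiplication, and its entries are affine functions of $(x_1,x_2,x_3)$ on an open set. By (9), the same test applies. The proof of Lemma 11 also applies, with monomials in place of exponentials.

### 7.3 The critical length in the strand-symmetric model

Let $R$ be a reversible rate matrix on $\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$ which is invariant under $(\mathsf A\,\mathsf T)(\mathsf C\,\mathsf G)$ and has distinct eigenvalues. Two of its normalized eigenvectors, $f$ and $h$, change sign under this permutation. Let their eigenvalues be $-\lambda$ and $-\lambda'$, with $\lambda<\lambda'$. Put
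$$\gamma=\pi(\mathsf A)+\pi(\mathsf T),\qquad p=\gamma f(\mathsf A)^2.$$

**Proposition 17.** *Suppose $\gamma<1/2$ and $0<p<1$. If $p\ge\gamma$, then $\ell^*(R)=\infty$. If $p<\gamma$, then*
$$\ell^*(R)=\frac1{\lambda'-\lambda}\ln\frac{1-\gamma-p}{\gamma-p}.$$

*Proof.* The remaining non-constant eigenvector is $g=(\mathbf 1_{\{\mathsf A,\mathsf T\}}-\gamma)/\sqrt{\gamma(1-\gamma)}$, say with eigenvalue $-\lambda''$. Since $0<p<1$, none of $f,g,h$ has a zero, so $R$ is not Tamura–Nei.

Moments with an odd number of factors from $\{f,h\}$ vanish. Therefore both functions (1) vanish for the tuples $(f,f,g,h)$ and $(h,h,g,f)$. By Lemma 15, only $\alpha=(g,g,f,h)$ needs to be considered.

Up to the common factor $1/\sqrt{\gamma(1-\gamma)}$, the moments $\mathbf Eg^3$, $\mathbf E(gf^2)$, $\mathbf E(gh^2)$ and $\mathbf E(fgh)$ equal
$$1-2\gamma,\qquad p-\gamma,\qquad 1-p-\gamma,\qquad \pm\sqrt{p(1-p)}.$$
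So, up to a common non-zero factor,
$$A_\alpha(s)=(1-2\gamma)e^{-\lambda''s},\qquad B_\alpha(s)=(p-\gamma)e^{-\lambda s}+(1-p-\gamma)e^{-\lambda's}.$$
The first function is positive. If $p\ge\gamma$, the second is eventually positive. If $p<\gamma$, it changes from positive to negative exactly at the stated length. Lemma 8 completes the proof. ∎
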